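\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\NonExp}{\textnormal{\textsc{NonExp}}_\infty}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\comp}{\operatorname{comp}}
\newcommand{\wid}{\operatorname{wd}}
\newcommand{\norm}[1]{\|#1\|_\infty}
\newcommand{\tO}{\widetilde O}

\title{Subquadratic Queries in Subexponential Time\\ for Contraction Fixed Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a trade-off between queries and time for finding an $\eps$-fixed point of a map $f:[0,1]^k\to[0,1]^k$ that is nonexpansive in the $\ell_\infty$-norm. The decomposition theorem of Chen, Li and Yannakakis reduces the exponent of their running time from $O(k)$ to $O(m+k/m)$, but it makes the number of queries exponential in $m$. We show that, up to logarithmic factors, an overhead linear in $m$ suffices.

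As a consequence, for every fixed $\beta\in(0,1]$ there is a deterministic algorithm with $\tO(k^{2-\beta}\log(1/\eps))$ queries and time $2^{k^\beta}\poly(k,\log(1/\eps))$. To our knowledge, this is the first subexponential-time algorithm whose query bound is subquadratic in $k$ and nearly linear in $\log(1/\eps)$.

Our second result keeps the query bound at exactly $O(k\log(1/\eps))$. It lowers the time from $(k\log(1/\eps))^{O(k)}$ to $(k\log(1/\eps))^{\eta k+O(1)}$ for every fixed $\eta>0$.
\end{abstract}

\section{Introduction}

A map $f:[0,1]^k\to[0,1]^k$ is a $(1-\gamma)$-\emph{contraction} in the $\ell_\infty$-norm if $\norm{f(x)-f(y)}\le(1-\gamma)\norm{x-y}$ for all $x,y$. It is \emph{nonexpansive} if this holds with $\gamma=0$. The values of simple stochastic games~\cite{Con92} and mean-payoff games~\cite{ZP96} can be read off from approximate fixed points of such maps. These applications need exponentially small error, so the dependence on both the dimension and the number of bits of accuracy matters.

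We work in the black-box model. In $\NonExp(\eps,k)$, an algorithm may evaluate a nonexpansive $f$ at points of its choice, and it must find $x$ with $\norm{f(x)-x}\le\eps$. This covers contractions with any $\gamma$. We count the evaluations (\emph{queries}) separately from the total work (\emph{time}). Throughout, $L=\lceil\log_2(1/\eps)\rceil+1$, and $\tO$ hides powers of $\log(kL)$.

\medskip\noindent\textbf{Prior work on $\NonExp(\eps,k)$.}
Shellman and Sikorski~\cite{SS03} solved the problem in time $O(L^k)$. Chen, Li and Yannakakis~\cite{CLY25} showed that $O(kL)$ queries suffice. This is within a factor $O(\log k)$ of a lower bound that holds for $\eps\le k^{-2}$~\cite{LB26}.

In~\cite{CLY26} the same authors implemented their algorithm in time $(kL)^{O(k)}$. They also proved a decomposition theorem: solvers for dimensions $a$ and $b$ combine into a solver for dimension $a+b$, and their query counts multiply. With $m$ equal blocks this gives
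\begin{equation}\label{eq:old}
O(kL/m)^m\text{ queries}\qquad\text{and}\qquad (kL)^{O(m+k/m)}\text{ time}.
\end{equation}
Feodorov and Haslebacher~\cite{FH26} discovered this use of the theorem and took $m=\sqrt k$.

The time complexity has since dropped sharply. Soleymani and Farina~\cite{SF26} obtained time $L^{O(\log^2k)}$, and a preprint of OpenAI~\cite{Ope26} gives polynomial time with $O(k^{60}\log(k/\eps))$ queries; see Fearnley's exposition~\cite{Fea26}. Comin~\cite{Com26} reduced the exponent $60$ to below $38.5$. He also reports faster implementations by Hajiaghayi and Mittal, which solve $n$-vertex parity games in $O(n^{41})$ operations. For query bounds of the form $O(k^{2-\delta}L)$ with $\delta>0$, the best time bound we know of is still the $(kL)^{O(k)}$ of~\cite{CLY26}.

\medskip\noindent\textbf{Our first contribution.}
We replace the $m$-th power in the query bound of~\eqref{eq:old} by a factor of $m$.

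\begin{theorem}\label{thm:main}
Fix an integer $c\ge1$. For every integer $m\in[1,k]$, there is a deterministic algorithm for $\NonExp(\eps,k)$ with
\[
O\big(m\cdot kL\cdot\log^{6c+5}(kL)\big)\text{ queries}\quad\text{and}\quad
\exp\Big(O\big((k/m+m^{1/c})\log^3(kL)\big)\Big)\text{ time}.
\]
\end{theorem}

\begin{corollary}\label{cor:beta}
For every fixed $\beta\in(0,1]$, there is a deterministic algorithm for $\NonExp(\eps,k)$ with $\tO(k^{2-\beta}L)$ queries and time $2^{k^\beta}\poly(k,L)$.
\end{corollary}

For $\beta=1/2$ we get $\tO(k^{3/2}L)$ queries and time $2^{\sqrt k}\poly(k,L)$, where~\eqref{eq:old} gives $(kL)^{O(\sqrt k)}$ for both. Taking $\beta$ close to $1$ brings the query exponent arbitrarily close to the optimal value $1$, with time still subexponential.

\medskip\noindent\textbf{Our second contribution.}
The same search improves the running time of~\cite{CLY26} with only a constant-factor loss in queries.

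\begin{theorem}\label{thm:opt}
For every fixed $\eta>0$, there is a deterministic algorithm for $\NonExp(\eps,k)$ with $O(kL)$ queries and time $(kL)^{\eta k+O(1)}$.
\end{theorem}

Both theorems are proved in full below. Corollary~\ref{cor:beta} invokes~\cite{Ope26}, and only when $k$ is polylogarithmic in $L$. Unlike the decomposition theorem of~\cite{CLY26}, our algorithms do not take arbitrary solvers as subroutines. They also leave open whether $\tO(kL)$ queries and polynomial time can be achieved together.

\medskip\noindent\textbf{Sources of the ideas.}
The framework is OpenAI's recursive market~\cite{Ope26}, which we follow as it is presented in~\cite{Com26,LXF26}. From it we take the experts that bet on a few signed coordinates, the feedback rule, the recursion with thresholds and medians, and the return of weight from recursive calls. Its use of medians resembles boosting~\cite{Sch90}. We also use nets~\cite{HW87}, the mixing of posteriors~\cite{BW02}, and ball growing~\cite{Awe85}.

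We add two ingredients. The first splits each expert into a long part, which all recursive calls learn together, and a short part, which each call learns afresh. The second describes a coordinate of the fixed point by reference to earlier points of the search, using polylogarithmically many bits in an amortized sense. This avoids losing a factor $L$ at every level of the recursion.

\section{Preliminaries}

We may decrease $\eps$ and add coordinates on which $f$ is constant. So we assume that $\eps=2^{-L}$ and that $k$ and $L$ exceed a constant depending on $c$, $\beta$ or $\eta$. A query, or an arithmetic operation on its answer, takes one step. Put
\[
n=2k,\qquad N=8/\eps^2,\qquad Q=[0,N]^k,\qquad B=4kL,\qquad \lambda=\lceil\log_2B\rceil .
\]

\begin{definition}[Slots and deficits]
A \emph{slot} is a pair $s=(i,\phi)\in\Sigma:=[k]\times\{\pm1\}$. For $x\in\mathbb R^k$ write $x_s=\phi x_i$. Given a point $h$, the \emph{deficit} of $s$ at $x$ is $d_s(x)=h_s-x_s$, and $d(x)=\max_sd_s(x)=\norm{h-x}$.
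\end{definition}

To \emph{query} $x\in Q$ means to evaluate $f(x/N)$, and to halt if $x/N$ is an $\eps$-fixed point. The following known reduction fixes the hidden point $h$ for the rest of the paper.

\begin{lemma}\label{lem:sign}
There is $h\in Q\cap\mathbb Z^k$ such that every query $x$ that does not halt yields $\sigma(x)\in\{\pm1\}^k$ with the following properties. If $d_s(x)=d(x)$, then $\sigma(x)_s=1$. Moreover, $\sigma(x)_i=1$ if $x_i=0$, and $\sigma(x)_i=-1$ if $x_i=N$.
\end{lemma}
\begin{proof}
Let $\gamma=\eps/2$ and $g=(1-\gamma)f+(\gamma/2)\mathbf 1$. This is a $(1-\gamma)$-contraction with values in $(0,1)^k$, and it is within $\eps/4$ of $f$ everywhere. Let $z^*$ be its fixed point, and obtain $h$ by rounding each coordinate of $Nz^*$ to a nearest integer. For $z=x/N$, set $\sigma(x)_i=1$ if and only if $g(z)_i\ge z_i$. The boundary conditions follow.

If the query does not halt, then $\norm{g(z)-z}>3\eps/4$, so $\rho:=\norm{z-z^*}>3\eps/8$. If $d_s(x)=d(x)$, then $z^*_s-z_s\ge\rho-1/N$. Hence
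\[
g(z)_s-z_s\ge\rho-1/N-(1-\gamma)\rho>3\eps^2/16-\eps^2/8>0.\qedhere
\]
\end{proof}

Let $y\in Q$, and let $x$ be a query that did not halt. The \emph{feedback} from $x$ to $y$ is the vector $v\in\{\pm1\}^k$ with $v_i=\operatorname{sgn}(x_i-y_i)$ if $x_i\ne y_i$, and $v_i=\sigma(x)_i$ otherwise.

\begin{lemma}[\cite{Ope26}]\label{lem:feedback}
We have $y+\delta v\in Q$ for small $\delta>0$. Every slot with $d_s(y)\ge d(x)$ has $v_s=1$.
\end{lemma}
\begin{proof}
The first claim follows from $x\in Q$ and the boundary conditions. For the second, $d_s(y)\ge d(x)\ge d_s(x)$ gives $x_s\ge y_s$. If $x_s>y_s$, then $v_s=1$. Otherwise $d_s(x)=d(x)$, and $v_s=\sigma(x)_s=1$.
\end{proof}

Medians are taken coordinatewise, over an odd number of points. If more than half of the points satisfy $d_s\le\tau$, then so does their median. A maximum over the empty set is $-\infty$.

\begin{lemma}[Nets]\label{lem:net}
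Let $E$ be a finite set with positive costs, let $u\ge1$ be real, and let $F_1,\dots,F_r:E\to\mathbb R$. There is $R\subseteq E$ with $\cost(R)\le2\ln(4r)\cost(E)/u$ such that, for each $i$, fewer than $u$ elements $s\in E$ have $F_i(s)>\max_RF_i$. We call $R$ a \emph{$u$-net}.
\end{lemma}
\begin{proof}
If $|E|<u$, take $R=\emptyset$. Otherwise, fix for each $i$ a set of $\lceil u\rceil$ elements with the largest values of $F_i$. It suffices to meet these $r$ sets. Include each element independently with probability $\min(1,\ln(4r)/u)$. Some set is missed with probability at most $1/4$. By Markov's inequality, the cost bound fails with probability at most $1/2$.
\end{proof}

\section{The Trade-off Theorem}

We first explain the case $c=1$ informally. We can afford to enumerate all hypotheses about a sample of $\tO(k/m)$ slots, and multiplicative weights can learn the correct one. For this we need reliable feedback, at a proposed point $y^1$, on the sampled slot of largest deficit. Up to $m$ unsampled slots may have larger deficits, and a query at $y^1$ is then reliable only on the worst of them. By Lemma~\ref{lem:feedback}, it is enough to find a point at which these $m$ errors have been repaired.

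A second level of search adds the $m$ erring slots to its hypotheses. Each of its proposals $y^2$ may create $m$ new errors, so a third level adds both sets of slots and proposes $y^3$. No slot errs twice, and the median of $y^1,y^2,y^3$ has no errors.

Suppose that a slot can be described with polylogarithmically many bits, and that the large sample has to be learned only once. Then the three levels need $\tO(k/m)$, $\tO(m)$ and $\tO(m)$ rounds, for a total of $\tO(mk)$. We will show that among $\tO(L)$ consecutive attempts, one has descriptions that short.

\subsection{The recursive search}\label{sec:search}

Algorithm 1 has the following parameters: an odd depth $D$, odd numbers $r_1,\dots,r_D$, a mixing rate $\theta\in(0,1/2]$, integers $Z$ and $P$, a finite set $\mathcal A$ of \emph{long codes}, and finite sets $\Omega_1,\dots,\Omega_D$ of \emph{short codes}. An \emph{expert} at depth $\ell$ is a pair $e=(\alpha,\omega)\in\mathcal A\times\Omega_\ell$. A decoder, specified later, turns it into a vector $a\in\mathbb Z^\Sigma$ with $\norm a\le2N$ and nonempty sets $S_1,\dots,S_\ell\subseteq\Sigma$. We write $U'(y;v)$ for the one-sided derivative of $U$ at $y$ in direction $v$.

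\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Algorithm 1.} Run $Z$ \emph{stages}. A stage sets $W(\alpha)=1/|\mathcal A|$ for all $\alpha\in\mathcal A$ and then runs $P$ \emph{epochs}. An epoch calls \textsc{Search}$()$ and then sets
\[
W\gets(1-\theta)W+\frac{\theta}{M}\sum_\nu W_\nu ,
\]
where $\nu$ ranges over the $M$ calls of depth at most $D$ in the epoch.

\medskip
\textsc{Search}$(y^1,\dots,y^{\ell-1})$, a call $\nu$ of depth $\ell$:
\begin{enumerate}
\item If $\ell=D+1$, the call is a \emph{leaf}. Return the median of $y^1,\dots,y^D$.
\item Decode every expert $e=(\alpha,\omega)$, set $w_e=W(\alpha)/|\Omega_\ell|$, and define
\[
U_e(y)=\max\Big\{\max_{i<\ell}\max_{s\in S_i}(a_s-y^i_s),\ \max_{s\in S_\ell}(a_s-y_s)\Big\}.
\]
\item Run $r_\ell$ \emph{rounds}, each as follows.
\begin{enumerate}
\item Let the \emph{proposal} $y$ be the lexicographically first minimizer of $\sum_ew_eU_e$ on $Q$.
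\item Let $x=\textsc{Search}(y^1,\dots,y^{\ell-1},y)$, and query $x$.
\item With $v$ the feedback from $x$ to $y$, multiply each $w_e$ by $1-U_e'(y;v)/2$.
\end{enumerate}
\item Record $W_\nu(\alpha)=\sum_\omega w_{(\alpha,\omega)}$. Return the median of the $r_\ell$ points $x$.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{lemma}\label{lem:total}
All weights are positive, and $\sum_\alpha W(\alpha)\le1$ throughout. An epoch multiplies each $W(\alpha)$ by at least $1-\theta$.
\end{lemma}
\begin{proof}
We have $U_e'(y;v)\in\{-1,0,1\}$, so weights stay positive. The direction $v$ is feasible at the minimizer $y$, so $\sum_ew_eU'_e(y;v)\ge0$. Thus no round increases $\sum_ew_e$, and each $W_\nu$ has total weight at most that of $W$.
\end{proof}

\begin{lemma}\label{lem:time}
For constant $D$ and constant rational $\theta$, the time spent outside the decoder is polynomial in $k$, $L$, the number of proposals, and $|\mathcal A|\max_\ell|\Omega_\ell|$. The degree is an absolute constant.
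\end{lemma}
\begin{proof}
Each proposal is found by linear programming, with one auxiliary variable per expert. It remains to bound bit lengths. The weights have a common denominator whose length grows by a polynomial amount per epoch.

We claim that all proposals are half-integral. A proposal is a vertex of the arrangement formed by the facets of $Q$ and the hyperplanes on which two terms of some $U_e$ agree. By induction on the depth, these have the form $\pm y_i\pm y_j=b$ or $2y_i=b$, with $b\in\mathbb Z$. Consider the equations that determine the vertex. In each connected component, the variables agree up to sign modulo $1$. The component is determined by a one-variable equation or by a cycle, and either forces $2y_i\in\mathbb Z$.
\end{proof}

For the analysis, suppose that no query halts, and fix the entire run. Number the proposals $1,2,\dots$ in the order in which they are made, and regard the origin as proposal $0$. \emph{Time $t$} is the moment just after proposal $t$. Every stage, epoch and call occupies a time interval $(t_0,t_1]$. The objects chosen below may depend on the whole run, since the algorithm never computes them.

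Suppose that each non-leaf call $\nu$ of an epoch has been assigned a nonempty set $S_\nu\subseteq\Sigma$. Consider a path of calls $\nu_1,\dots,\nu_\ell=\nu$ from the root, with proposals $y^1,\dots,y^{\ell-1}$. The \emph{threshold} of $\nu$ is
\[
\tau_\nu=\max_{i<\ell}\ \max_{s\in S_{\nu_i}}d_s(y^i).
\]
The call \emph{succeeds} if its output $x$ has $d(x)\le\tau_\nu$, and it \emph{fails} otherwise. The root has threshold $-\infty$ and always fails. A slot $s$ \emph{errs} at $y^i$ if $d_s(y^i)>\tau_{\nu_{i+1}}$. Thresholds do not decrease along a path, so the median property gives:
\begin{equation}\label{eq:leaf}
\text{a leaf succeeds if every slot errs at most $(D-1)/2$ times on its path.}
\end{equation}

\begin{definition}
A vector $a\in\mathbb Z^\Sigma$ is \emph{faithful on $X\subseteq\Sigma$ until time $t$} if
\[
\operatorname{sgn}\big((a_s-y_s)-(a_{s'}-y'_{s'})\big)=\operatorname{sgn}\big(d_s(y)-d_{s'}(y')\big)
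\]
for all $s,s'\in X$ and all proposals $y,y'$ made by time $t$. An expert \emph{matches} the call $\nu$ above if its sets are $S_{\nu_1},\dots,S_{\nu_\ell}$ and its vector is faithful on their union until the end of $\nu$.
\end{definition}

\begin{lemma}\label{lem:gain}
Suppose that a call $\nu$ of depth $\ell\le D$ fails, that at most $r_\ell/10$ of its children fail, and that $e=(\alpha,\omega)$ matches $\nu$. Then the epoch multiplies $W(\alpha)$ by at least $\theta\,2^{r_\ell/8}/(M|\Omega_\ell|)$.
\end{lemma}
\begin{proof}
Call a round with proposal $y$ \emph{heavy} if $\max_{s\in S_\nu}d_s(y)>\tau_\nu$, and \emph{light} otherwise. Consider a round whose child succeeds, and let $\tau'$ be the threshold of that child. By faithfulness, the terms attaining $U_e(y)$ are exactly those whose corresponding deficit equals $\tau'$. Each such term $a_s-y_s$ has $d_s(y)=\tau'\ge d(x)$, so it has slope $-1$ along $v$ by Lemma~\ref{lem:feedback}. A constant term attains the maximum exactly when the round is light. So $w_e$ is multiplied by $3/2$ in a heavy round and by $1$ in a light round. A round whose child fails multiplies $w_e$ by at least $1/2$.

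A light round with a successful child has $d(x)\le\tau_\nu$. Since $\nu$ fails, there are fewer than $r_\ell/2$ such rounds. Hence at least $2r_\ell/5$ rounds are heavy with a successful child. In total, $w_e$ grows by a factor of at least $(3/2)^{2r_\ell/5}2^{-r_\ell/10}\ge2^{r_\ell/8}$. Therefore $W_\nu(\alpha)\ge2^{r_\ell/8}W(\alpha)/|\Omega_\ell|$.
\end{proof}

\subsection{Short programs for faithful vectors}\label{sec:programs}

Writing down $h_s$ takes $\Theta(L)$ bits. However, a faithful vector needs a difference $h_s-h_{s'}$ to high precision only when the two deficits nearly tie. Once such a near-tie has occurred, the proposals involved record the difference, and a later description can point to them.

Our parameters will ensure that the run has fewer than $B^3$ proposals. Let $J$ be the least integer with $B^J\ge2N$, so that $(J+1)\lambda=O(L+\lambda)$. For $0\le j\le J$, define a graph $G_j(t)$ on $\Sigma$ in which distinct slots $s,s'$ are adjacent if
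\[
|d_s(y)-d_{s'}(y')|\le B^j\quad\text{for some proposals $y,y'$ made by time $t$.}
\]
These graphs grow with $j$ and with $t$, and $G_J(t)$ is complete.

A \emph{program} is a sequence of instructions that builds a system of difference constraints on $a\in\mathbb Z^\Sigma$. The initial system is $|a_s-a_{s'}|\le2N$ for all $s,s'$. The \emph{range} of a pair $s,s'$ is the smallest interval containing $a_s-a_{s'}$ for all integer solutions $a$. Its length $\wid(s,s')$ is an integer, satisfies the triangle inequality, and never increases as constraints are added. Ranges and solutions can be computed in polynomial time by shortest paths, after rounding the constraints to integers. There are four kinds of instruction.
\begin{itemize}
\item $\textsf{tie}(s,s',t,t',j)$ adds $|(a_s-y_s)-(a_{s'}-y'_{s'})|\le B^j$, where $y,y'$ are proposals $t,t'$.
\item $\textsf{split}(s,s',i)$ cuts the current range of $s,s'$ into $B^3$ equal closed intervals and confines $a_s-a_{s'}$ to the $i$-th.
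\item $\textsf{name}(s,i)$, for $0\le i\le D$, puts $s$ on list $i$. All lists start empty.
\item $\textsf{skip}$ does nothing, and serves to pad a program.
\end{itemize}
There are at most $B^{10}\le2^{10\lambda}$ instructions. A system is \emph{truthful} if $(h_s)_{s\in\Sigma}$ satisfies it.

\begin{lemma}\label{lem:faithful}
Suppose that a truthful system has $\wid(s,s')\le B^{j-1}$ for all $j$ and all $s,s'\in X$ adjacent in $G_j(t)$. Then each of its solutions is faithful on $X$ until time $t$.
\end{lemma}
\begin{proof}
The two quantities in the definition of faithfulness differ by at most $\wid(s,s')$, which is $0$ if $s=s'$. For $s\ne s'$, let $j\ge0$ be least with $|d_s(y)-d_{s'}(y')|\le B^j$. If $j=0$, then $\wid(s,s')<1$, so the quantities are equal. Otherwise $|d_s(y)-d_{s'}(y')|>B^{j-1}\ge\wid(s,s')$, so their signs agree.
\end{proof}

Write $\comp(K)$ for the number of connected components of a graph $K$.

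\begin{lemma}\label{lem:program}
Let $K_0\subseteq\dots\subseteq K_J$ and $H_0\subseteq\dots\subseteq H_J$ be graphs on $X\subseteq\Sigma$, with $K_j\subseteq H_j$ and $K_J$ connected. Suppose that the ends of each edge of $K_j$ are within distance $p$ in $G_j(t_0)$. Then any truthful system can be extended by at most
\[
(p+1)|X|+\sum_{j=0}^J\big(\comp(K_j)-\comp(H_j)\big)
\]
instructions to a truthful system in which $\wid(s,s')\le B^{j-1}/2$ whenever $s,s'$ are connected in $H_j$. These instructions refer only to proposals made by time $t_0$.
\end{lemma}
\begin{proof}
In every \textsf{split}, we choose an interval containing $h_s-h_{s'}$. Take nested spanning forests $F_0\subseteq\dots\subseteq F_J$ of $K_0,\dots,K_J$. For an edge that first appears in $F_j$, issue truthful \textsf{tie} instructions along a shortest path between its ends in $G_j(t_0)$. The edge then has width at most $2nB^j\le B^{j+1}$, and one \textsf{split} reduces this to at most $B^{j-2}$. So far we have used at most $(p+1)|X|$ instructions.

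Now treat $j=J,J-1,\dots,0$ in turn. Extend $F_j$ to a spanning forest of $H_j$ by $\comp(K_j)-\comp(H_j)$ new edges. There are none for $j=J$. For $j<J$, each new edge lies in $H_{j+1}$ and so already has width at most $B^j$. Apply one \textsf{split} to it. All edges of the extended forest now have width at most $B^{j-2}$. Its paths have fewer than $n\le B/2$ edges, which proves the claim for $j$.
\end{proof}

We next bound the cost of this lemma by a single potential that serves all sets $X$. The \emph{rank} $\kappa_j(s,t)$ is the largest $i\ge0$ such that, for every $0\le i'\le i$, the ball of radius $4i'$ around $s$ in $G_j(t)$ has at least $2^{i'}$ slots. It is nondecreasing in $t$ and at most $\log_2n$. For a time interval $I=(t_0,t_1]$, define
\[
\Delta_I(X)=\sum_{s\in X}\sum_{j=0}^J\big(\kappa_j(s,t_1)-\kappa_j(s,t_0)\big),
\qquad \cost_I(X)=|X|+\Delta_I(X).
\]
We call $\Delta_I(\Sigma)$ the \emph{growth} of $I$. Growth is additive over consecutive intervals, and
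\begin{equation}\label{eq:growth}
\text{the growth of the entire run is at most }n(J+1)\lambda .
\end{equation}
A system is \emph{sharp on $X$ at time $t$} if it is truthful and $\wid(s,s')\le B^{j-1}/2$ whenever $s,s'\in X$ are within distance $2$ in $G_j(t)$.

\begin{lemma}\label{lem:sharp}
Let $I=(t_0,t_1]$ and $X\subseteq\Sigma$. Any truthful system can be made sharp on $X$ at time $t_1$ by $O(\lambda\cost_I(X))$ instructions that refer only to proposals made by time $t_0$.
\end{lemma}
\begin{proof}
Let $p=\lfloor8\log_2n\rfloor$. Let $K_j$ join the pairs of $X$ that are within distance $p$ in $G_j(t_0)$. Obtain $H_j$ from $K_j$ by adding the pairs within distance $2$ in $G_j(t_1)$. Let $Y_j\subseteq X$ be the set of slots whose rank $\kappa_j$ increases during $I$.

We claim that distinct slots $s,s'\in X\setminus Y_j$ within distance $4$ in $G_j(t_1)$ are adjacent in $K_j$. Say that $s$ has the smaller rank, $i$. The balls of radius $4i$ around $s$ and $s'$ in $G_j(t_0)$ each have at least $2^i$ slots. Both lie in the ball of radius $4i+4$ around $s$ in $G_j(t_1)$. That ball has fewer than $2^{i+1}$ slots, because the rank of $s$ is still $i$. So the two smaller balls meet, and the distance between $s$ and $s'$ in $G_j(t_0)$ is at most $8i\le p$.

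Extend a spanning forest of $K_j$ to one of $H_j$. By the claim, every new edge has an end in $Y_j$. At most $|Y_j|$ new edges have both ends in $Y_j$. A slot of $Y_j$ has at most one new edge to $X\setminus Y_j$, since two such neighbors would be adjacent in $K_j$ and the forest would contain a cycle. Thus $\comp(K_j)-\comp(H_j)\le2|Y_j|$. Since $\sum_j|Y_j|\le\Delta_I(X)$, Lemma~\ref{lem:program} finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\noindent\textbf{Parameters.}
Let $D=2c+1$, $q=m^{1/c}$ and $\theta=1/2$, and let $C$ be a large constant depending only on $c$. The long codes are the programs of length $A_0=\lceil C(k/m)\lambda^2\rceil$. The only short code at depth $1$ is the empty program. At depths $2,\dots,D$, the short codes are the programs of length $A_1=\lceil Cq\lambda^2\rceil$. Set
\[
r_1=24\lambda+25,\quad r_2=\dots=r_D=r_1+80A_1\lambda,\quad P=20A_0\lambda+2,\quad Z=(J+1)\lambda .
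\]

To decode $(\alpha,\omega)$, run $\alpha$ and then $\omega$. Let $a$ be the lexicographically first solution whose first entry is $0$, and let $S_i$ be the union of lists $0$ and $i$. If the program refers to a proposal not yet made, becomes infeasible, or leaves list $0$ empty, use $a=0$ and $S_1=\dots=S_\ell=\Sigma$ instead.

\medskip\noindent\textbf{Query complexity and time complexity.}
There is at most one query per proposal, and the number of proposals is
\[
O\big(ZPr_1r_2^{2c}\big)=O\Big((L+\lambda)\cdot\frac km\lambda^3\cdot\lambda\cdot m^2\lambda^{6c}\Big)=O\big(mkL\lambda^{6c+5}\big).
\]
For large $kL$ this is below $B^3$, as Section~\ref{sec:programs} requires. A call has at most $2^{10\lambda(A_0+A_1)}$ experts, so Lemma~\ref{lem:time} gives the time bound. Since $M\le2^{3\lambda}$, the factor in Lemma~\ref{lem:gain} is at least $4$ at every depth.

\medskip\noindent\textbf{Correctness.}
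Suppose that no query halts. By~\eqref{eq:growth}, some stage $I$ has growth at most $n$. We find a long code whose weight exceeds $1$ at the end of this stage, contradicting Lemma~\ref{lem:total}.

\smallskip\noindent\emph{The long code.}
Apply Lemma~\ref{lem:net} to $\Sigma$, with costs $\cost_I$ and the functions $s\mapsto d_s(y)$ for all proposals $y$ of the stage. As $\cost_I(\Sigma)\le2n$, we get an $m$-net $R_0$ with $\cost_I(R_0)=O(k\lambda/m)$. It is nonempty because $n\ge m$. By Lemma~\ref{lem:sharp}, if $C$ is large enough, there is a long code $\alpha$ that puts exactly $R_0$ on list $0$, names nothing else, and is sharp on $R_0$ at the end of the stage. It refers only to proposals made before the stage.

Call an epoch of this stage \emph{good} if its growth is at most $m$ and no rank of a slot in $R_0$ increases during it. At most $n/m+\Delta_I(R_0)\le P/2$ epochs are not good, and each of them multiplies $W(\alpha)$ by at least $1/2$. We show below that a good epoch multiplies $W(\alpha)$ by at least $4$. The final weight is then at least $2^{-10\lambda A_0}\cdot2^{P/2}=2$, which is the desired contradiction.

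\smallskip\noindent\emph{The sets of a good epoch.}
Put $u_i=m/q^i$ for $0\le i\le c$, so that $u_0=m$ and $u_c=1$. We assign sets from the root downward. For a non-leaf call $\nu$, let $E_i(\nu)$ be the set of slots that err exactly $i$ times on the path to $\nu$. Write $\cost_\nu$ for the cost over the time interval of $\nu$. For each $1\le i\le c$, take a $u_i$-net of $E_i(\nu)$, with these costs, for the deficits at the proposals of $\nu$. Let $R_\nu$ be the union of these $c$ nets, and set
\[
S_\nu=R_0\cup R_\nu .
\]
At each proposal of $\nu$, fewer than $u_i$ slots of $E_i(\nu)$ err. This holds by the choice of $R_0$ for $i=0$, and by the choice of $R_\nu$ for $1\le i\le c$. Summing along the path to $\nu$ gives
\begin{equation}\label{eq:E}
|E_i(\nu)|\le Du_{i-1}=Dqu_i\qquad(1\le i\le c).
\end{equation}
Since $u_c=1$, no slot errs more than $c$ times on a path. By~\eqref{eq:leaf}, every leaf succeeds.

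\smallskip\noindent\emph{A call to which Lemma~\ref{lem:gain} applies.}
Declare the root \emph{quiet}. A call of depth $2\le\ell\le D$ is quiet if its parent is quiet and its growth is at most $m/q^{\ell-2}$. All children of the root are quiet, because the epoch is good. A quiet call of depth $2\le\ell<D$ has fewer than $q\le r_\ell/10$ children that are not quiet, because their intervals are disjoint and lie within its own.

Let $\mu$ be a quiet call of depth $\ell\ge2$. The set $E_i(\mu)$ is empty for $i\ge\ell$. For $1\le i\le\min(c,\ell-1)$, the growth of $\mu$ is at most $m/q^{i-1}=qu_i$, so~\eqref{eq:E} gives $\cost_\mu(E_i(\mu))\le(D+1)qu_i$. Lemma~\ref{lem:net} now yields
\begin{equation}\label{eq:R}
\cost_\mu(R_\mu)=O(q\lambda),
\end{equation}
with a constant that depends on $c$ but not on $C$. At the root, $R_\mu=\emptyset$.

The root fails, so there is a deepest quiet call $\nu$ that fails. Let $\ell$ be its depth and $(t_0,t_1]$ its interval. Its children that are quiet or are leaves succeed. Hence at most $r_\ell/10$ of its children fail.

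\smallskip\noindent\emph{The short code.}
It remains to find $\omega$ such that $(\alpha,\omega)$ matches $\nu$. If $\nu$ is the root, the empty program works by Lemma~\ref{lem:faithful}. Otherwise, let $\nu_1,\dots,\nu_\ell=\nu$ be its path, and let $R=\bigcup_iR_{\nu_i}$. All these calls are quiet and their intervals contain that of $\nu$. So~\eqref{eq:R} gives $\cost_\nu(R)=O(q\lambda)$.

For each $s\in R\setminus R_0$, choose $\pi(s)\in R_0$ adjacent to $s$ in $G_j(t_1)$ for the least possible $j$. Let $X=R\cup\pi(R\setminus R_0)$. No rank in $R_0$ increases during this epoch, so $\cost_\nu(X)\le2\cost_\nu(R)$. By Lemma~\ref{lem:sharp}, $O(q\lambda^2)$ instructions suffice to make the system of $\alpha$ sharp on $X$ at time $t_1$ and to put each $R_{\nu_i}$ on list $i$. They refer only to proposals made before $\nu$ starts. For large $C$, they form a short code $\omega$.

We check the hypothesis of Lemma~\ref{lem:faithful} on $R_0\cup R$. Let $s,s'$ be adjacent in $G_j(t_1)$. If both lie in $R_0$, or both lie in $R$, then sharpness gives the required bound. Otherwise, say $s\in R\setminus R_0$ and $s'\in R_0$. By the choice of $\pi(s)$, it is also adjacent to $s$ in $G_j(t_1)$, and hence within distance $2$ of $s'$. Sharpness on $X$ and on $R_0$ gives
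\[
\wid(s,s')\le\wid(s,\pi(s))+\wid(\pi(s),s')\le B^{j-1}.
\]
Thus $(\alpha,\omega)$ matches $\nu$. By Lemma~\ref{lem:gain}, the epoch multiplies $W(\alpha)$ by at least $4$. This completes the proof of Theorem~\ref{thm:main}.\qed

\begin{proof}[Proof of Corollary~\ref{cor:beta}]
If $k^{\beta/2}\ge\lambda^4$, apply Theorem~\ref{thm:main} with $c=\lceil2/\beta\rceil$ and $m=\lceil k^{1-\beta}\lambda^4\rceil\le k$. There are $\tO(k^{2-\beta}L)$ queries. Both $k/m$ and $m^{1/c}$ are at most $k^\beta/\lambda^4$, so the time is $\exp(O(k^\beta/\lambda))\le2^{k^\beta}$ for large $kL$.

Otherwise $k<\lambda^{8/\beta}$. Here we use the result that $\NonExp(\eps,k)$ has a deterministic algorithm with $O(k^{60}\log(k/\eps))$ queries and time $\poly(k,L)$~\cite{Ope26}; see~\cite[Theorem 3.9 and Section 4]{Fea26} or the proofs of~\cite[Theorem 3 and Lemma 4]{LXF26}. In this range it makes $\tO(L)$ queries.
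\end{proof}

\section{A Faster Algorithm with $O(k\log(1/\eps))$ Queries}

Theorem~\ref{thm:main} loses logarithmic factors, mainly because every call has to learn a short program. To prove Theorem~\ref{thm:opt}, we divide the slots into constantly many blocks and let the short codes name whole blocks. Each epoch then makes only constantly many queries.

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
If $L<\log_2k$, iterating the contraction $g$ from Lemma~\ref{lem:sign} finds an $\eps$-fixed point of $f$ in $O(L/\eps)=O(kL)$ steps. So assume $L\ge\log_2k$, which gives $\lambda=O(L)$.

\medskip\noindent\textbf{Parameters.}
Let $u$ be a large integer depending on $\eta$, and put $m=u^2$. Partition $\Sigma$ into $m$ nonempty blocks of size at most $2n/m$. Set
\[
D=3,\quad r_1=r_2=r_3=r=40m+1,\quad\theta=2^{-m-1},\quad u'=2u+2u\ln(4r).
\]
Call $X\subseteq\Sigma$ \emph{small} if it is a nonempty union of at most $3u'$ blocks. There are at most $2^m$ small sets, each of size at most $b:=\lceil6u'n/m\rceil=O(k(\log u)/u)$.

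The long codes are the programs of length $3b$. A long code alone determines $a$: it is the lexicographically first solution with first entry $0$, or $a=0$ if the program is infeasible or refers to a future proposal. A short code at depth $\ell$ is a sequence $S_1,\dots,S_\ell$ of nonempty unions of blocks. Finally, let $P=30b\lambda2^m+1$ and $Z=2^m(J+1)$.

\medskip\noindent\textbf{Query complexity and time complexity.}
The number of proposals is $O(ZPr^3)=O(k(L+\lambda))=O(kL)$, which is below $B^3$. A call has at most $2^{30b\lambda+3m}$ experts. By Lemma~\ref{lem:time}, the time is $(kL)^{O(k(\log u)/u)+O(1)}$, where the first hidden constant is absolute. For large $u$ this is at most $(kL)^{\eta k+O(1)}$. Since $M\le3r^2$ and $|\Omega_\ell|\le2^{3m}$, the factor in Lemma~\ref{lem:gain} is at least $2^{m-1}/(3r^2)\ge4$.

\medskip\noindent\textbf{Correctness.}
Suppose that no query halts. Write $G[X]$ for the subgraph of $G$ induced on $X$. The potential
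\[
\Psi(t)=\sum_{X\text{ small}}\ \sum_{j=0}^J\comp\big(G_j(t)[X]\big)
\]
is nonincreasing and lies between $0$ and $Zb$. So it drops by at most $b$ during some stage $(t_0,t_1]$. For each small $X$, apply Lemma~\ref{lem:program} with $K_j=G_j(t_0)[X]$, $H_j=G_j(t_1)[X]$ and $p=1$. It gives a program of length at most $2|X|+b\le3b$, hence a long code $\alpha_X$. By Lemma~\ref{lem:faithful}, its vector is faithful on $X$ until time $t_1$.

Fix an epoch of this stage. Define the deficit of a block to be the largest deficit of its slots. Working from the root downward, let $S_\nu$ be the union of the following blocks:
\begin{itemize}
\item a $u$-net of the $m$ blocks, with unit costs, for the deficits at the proposals of $\nu$;
\item every block containing a slot that errs on the path to $\nu$.
\end{itemize}
At each proposal, fewer than $u$ blocks contain an erring slot. So $S_\nu$ consists of at most $u'$ blocks. A slot that has erred belongs to all later sets on the path and cannot err again. By~\eqref{eq:leaf}, all leaves succeed.

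Take a deepest failing call. None of its children fails, and the union $X$ of the sets on its path is small. The long code $\alpha_X$, together with the short code listing those sets, matches the call. By Lemma~\ref{lem:gain}, the epoch multiplies $W(\alpha_X)$ by at least $4$.

Now consider the product of $W(\alpha_X)$ over all small $X$. In each epoch one factor is multiplied by at least $4$, and the others together by at least $(1-\theta)^{2^m}\ge1/2$. So the product at least doubles. It is at least $2^{-30b\lambda2^m}$ at the start of the stage, and therefore exceeds $1$ after $P$ epochs. This contradicts Lemma~\ref{lem:total}.
\end{proof}

\section*{AI disclosure}
This paper was written by an AI system. Its proofs have not been refereed or machine-checked.

\end{document}
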